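# Odd and Even Conditional Cumulants Are Learned at Different Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Wu, Dong and Li learn a conditional variance by regressing on labels built from a fitted mean, and they suggest the same method for the skewness. We study how accurately any method can learn the $k$-th conditional cumulant from $n$ training pairs. We prove a lower bound for every order, dimension and Hölder smoothness (Theorem 2.1). We then construct labels that attain it up to a constant factor, for every smoothness when $k\le3$, and for every $k$ when the mean has smoothness $\alpha\le1$ (Theorem 2.2). The optimal rate depends on the parity of $k$. For example, if the noise is independent of a $d$-dimensional input and $\alpha<d/6$, its third moment has minimax error $n^{-5\alpha/(d+4\alpha)}$. The lower bound for odd $k$ uses a random mean whose fluctuations are coupled across logarithmically many scales. We also obtain the minimax rate for the conditional skewness.

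## 1 Introduction

Xie et al. [1] observed that an inaccessible regression target can be replaced by any label that has the target as its conditional mean. They learn the pixel-wise variance in super-resolution with the label $(x-\mathbb E[x\mid y])^2$. They also list a cubic label for the pixel-wise skewness and leave it for future work.

These labels contain the unknown mean, so a fitted mean has to be substituted. If its error is $e(y)$, the squared label has bias $e^2$, and the cubed label has bias $3e\operatorname{Var}(x\mid y)+e^3$. Part of this bias can be removed by designing better labels. We ask how much of it no method can remove. This question has been studied extensively for the variance [2–6]. For higher cumulants, the best guarantee that we know of is due to Jin, Mackey and Syrgkanis [7].

We make three contributions. (1) We prove a minimax lower bound for every conditional cumulant. (2) We construct labels that attain the bound and improve on the earlier exponents (Table 1). (3) We determine the minimax rate for the skewness, including its dependence on the size of the skewness.

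**Table 1.** Exponent $a$ of the error $n^{-a}$ when the noise is independent of the input and $\alpha<d/(2k)$. The last two rows assume $\alpha\le1$.

| Order | Earlier exponent | Optimal exponent |
|---|---|---|
| $k=3$ | $\frac{3\alpha}{d+2\alpha}$ | $\frac{5\alpha}{d+4\alpha}$ |
| even $k\ge4$ | $\frac{k\alpha}{d+2\alpha}$ | $\frac{2k\alpha}{d+2k\alpha}$ |
| odd $k\ge5$ | $\frac{k\alpha}{d+2\alpha}$ | $\frac{(2k-1)\alpha}{d+2(k-1)\alpha}$ |

Section 2 states the theorems and Section 3 applies them. Section 4 discusses earlier work and Section 5 concludes. The proofs are in Appendix A.

## 2 Theory

### 2.1 Notation

As in [1], $y$ is the input, $x$ is the variable to be predicted, and $g$ is a label. Here $x$ is a scalar, such as one pixel, and $y$ is uniform on $[0,1]^d$. We observe $n$ independent copies of $(x,y)$. Write
$$x=\mu(y)+\varepsilon,\qquad \mathbb E[\varepsilon\mid y]=0,$$
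and let $\kappa_j(y)$ be the $j$-th cumulant of $x$ given $y$. Thus $\kappa_2$ is the conditional variance and $\kappa_3=\mathbb E[\varepsilon^3\mid y]$.

The Hölder norm $\|\cdot\|_\alpha$ bounds the derivatives of order less than $\alpha$, together with the Hölder constants, of exponent $\alpha-\lceil\alpha\rceil+1$, of the highest of these derivatives. For $k\ge2$ and $\alpha,\beta>0$, let $\mathcal P_k$ be the class of distributions with
$$\|\mu\|_\alpha\le L,\qquad \|\kappa_j\|_\beta\le L\quad(2\le j\le k),\qquad \mathbb E[\varepsilon^{2k}\mid y]\le L .$$
We also allow $\beta=\infty$. By this we mean that $\kappa_2,\dots,\kappa_k$ are constant, and we set $1/\beta=0$.

Throughout, $L$ is a sufficiently large constant and $n$ is large. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,k,\alpha,\beta,L$. The minimax error is
$$\mathcal R_k=\inf_{\hat\kappa}\sup_{\mathcal P_k}\Big(\mathbb E\int(\hat\kappa-\kappa_k)^2\,dy\Big)^{1/2}.$$
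Put $k_*=2\lfloor k/2\rfloor$ and $\Lambda=2+d/\beta$, and define
$$r_k=\max\Big\{n^{-1/\Lambda},\ n^{-\frac{(k+k_*)\alpha}{d+k_*\alpha\Lambda}}\Big\}.\tag{1}$$
The first term is the usual rate for regression with exact labels. The second is the cost of the unknown mean. It is the larger term exactly when $k\alpha\Lambda<d$, and we call this the *rough regime*.

### 2.2 The Limit for Every Choice of Labels

**Theorem 2.1.** *For all $k\ge2$, $d\ge1$, $\alpha>0$ and $\beta\in(0,\infty]$, we have $\mathcal R_k\gtrsim r_k$. When $\beta=\infty$, this holds even if $\varepsilon$ is required to be independent of $y$.*

Appendix A.1 contains the proof.

The theorem covers every estimator, and hence every choice of labels, losses, networks and training stages.

The proof moves a small amount of the $k$-th cumulant from the noise into a random mean. Two observations are insensitive to this move because, in two variables, the power sum $z_1^k+z_2^k$ is a polynomial in $z_1+z_2$ and $z_1^2+z_2^2$. Each quadratic factor has to come from fine fluctuations of the mean, which smoothness forces to be small. A linear factor can come from coarser and larger fluctuations. For odd $k$ every monomial has a linear factor, which explains the role of parity.

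The difficulty is that coarse fluctuations can be detected by triples of observations. We deal with this by a telescoping sum in which the coarse scale shrinks as the fine scale grows. The triples that can detect the sum are then, up to a constant, as rare as the pairs at the finest scale.

### 2.3 Labels That Attain the Limit

**Theorem 2.2.** *Suppose that $k\le3$, or $\alpha\le1$, or $k\Lambda\ge d$. Then $\mathcal R_k\asymp r_k$.*

The upper bound is proved in Appendices A.2 and A.3. The condition $k\Lambda\ge d$ holds, for instance, when $\beta\le k$ or $d\le2k$.

Both theorems use three scales. Write $r=r_k$ and choose powers of $1/2$ with
$$b\asymp r^{1/\beta},\qquad \ell\asymp n^{-1/d},\qquad h^d\asymp\frac1{n^2b^dr^2}.\tag{2}$$
We take $b=1$ if $\beta=\infty$. Since $nr^\Lambda\ge1$, the constants can be chosen so that
$$2h\le\ell\le b/16,\qquad en(12\ell)^d\le e^{-4}.\tag{3}$$
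Substituting (2) and using (1) gives
$$h^{k_*\alpha}\ell^{(k-k_*)\alpha}\asymp n^{-(k+k_*)\alpha/d}\,r^{-k_*\alpha\Lambda/d}\lesssim r,\tag{4}$$
with $\asymp$ in place of $\lesssim$ in the rough regime. An *$a$-cell* is a cube of the dyadic grid of side $a$.

#### 2.3.1 The third cumulant

Fit three piecewise polynomial means on independent parts of the data. Two of them, $f_1$ and $f_2$, use the typical spacing $\ell$ between inputs. The third, $f_3$, uses the finer scale $h$. On a fourth part of the data, regress the label
$$g(x,y)=(x-f_1(y))(x-f_2(y))(x-f_3(y))\tag{5}$$
at scale $b$. In the rough regime most $h$-cells are empty, so $f_3$ is a poor predictor of $x$. Its small bias is nevertheless what reduces the bias of the final estimate to $O(r)$.

#### 2.3.2 Cumulants of every order

For $\alpha\le1$, we learn $\kappa_2,\dots,\kappa_k$ in turn, using fresh data at each stage. Stage $j$ uses triples of observations whose inputs $y,y',y''$ share an $\ell$-cell, with $y,y'$ also sharing an $h$-cell. Put
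$$G(t;x,y)=\exp\Big(tx-\sum_{a=2}^{j-1}\hat\kappa_a(y)\frac{t^a}{a!}\Big).$$
The label is the polynomial
$$g=\begin{cases}\partial_t^j\,[G(t;x,y)G(-t;x',y')]_{t=0},&j\text{ even},\\[2pt] \partial_t^{j-1}\partial_s\,[G(t+s;x,y)G(-t;x',y')G(-s;x'',y'')]_{t=s=0},&j\text{ odd}.\end{cases}\tag{6}$$
For $j=2$ this is the familiar squared difference $(x-x')^2$.

### 2.4 Summary

A $b$-cell contains about $n^2b^dh^d$ pairs of inputs within distance $h$, and this number determines the sampling error. The unknown mean contributes a bias $h^{k\alpha}$ for even $k$ and $h^{(k-1)\alpha}\ell^\alpha$ for odd $k$. Balancing these errors gives (1), and Theorem 2.1 shows that no further bias correction improves the rate.

## 3 Two Tasks as Examples of Applications

### 3.1 Pixel-wise Skewness

The statistic proposed in [1] is $\operatorname{Skew}=\kappa_3/\kappa_2^{3/2}$.

**Corollary 3.1.** *Let $d,\alpha,\beta$ be arbitrary and let $r_3\le\gamma\le1$. Over the distributions in $\mathcal P_3$ with $\kappa_2\ge1/2$ and $|\operatorname{Skew}|\le\gamma$, the minimax error for $\operatorname{Skew}$ is of order $r_3+\gamma r_2$, uniformly in $\gamma$.*

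The proof is given in Appendix A.4. A skewness of constant size is thus exactly as hard to learn as the variance. For nearly symmetric noise the rate is $r_3$, which is strictly faster whenever $2\alpha\Lambda<d$.

### 3.2 Noise That Is Independent of the Input

Here $\beta=\infty$. By Theorem 2.1, no estimator of $\kappa_k$ has error $O(n^{-1/2})$ when $\alpha<d/(2k)$. Under the conditions of Theorem 2.2, this error is attained for $\alpha\ge d/(2k)$. In particular, in every dimension the third moment of the noise can be learned at the parametric rate if and only if $\alpha\ge d/6$.

## 4 Related Works

Wang, Brown, Cai and Levine [2] determined the effect of a rough mean on variance estimation under a fixed design. Under a random design, estimators based on close pairs appear in Robins et al. [3]. Shen, Gao, Witten and Han [4] proved sharp rates that agree with (1) for $k=2$ and $d=1$, and also treated constant variance in higher dimensions. The idea of hiding part of the noise in a random mean by moment matching is taken from [2, 4]. Aronow and Lopatto [5] and Dobriban et al. [6] study variance estimation under a rough design density, and [6] also combines two spatial scales. We claim no novelty for $k=2$.

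For higher orders, the closest work is that of Jin, Mackey and Syrgkanis [7]. For noise independent of the input, and a fitted mean with $L^k$ error $\epsilon$, they estimate $\kappa_k$ with error $O(n^{-1/2}+\epsilon^k)$. They prove that this is optimal for $k=2,3$ when only the accuracy of the fitted mean is known. Inserting the optimal Hölder rate $\epsilon=n^{-\alpha/(d+2\alpha)}$ gives the middle column of Table 1, and gives the parametric rate for $\alpha\ge d/(2k-2)$. Our exponents are strictly larger throughout the rough regime, and our lower bound applies to estimators that exploit smoothness.

Label (5) follows the idea of Newey and Robins [8] of fitting undersmoothed nuisance functions on separate samples. The derivatives of $G$ are Appell polynomials, which are also used in [7]. Lemma A.2 is a version of the standard moment bound for Gaussian mixtures; see, for example, [9]. The main new ingredient is the construction in Lemmas A.3 and A.4.

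## 5 Conclusion

We determined how far the plug-in labels of [1] can be improved for the third cumulant and the skewness, and for all higher cumulants when $\alpha\le1$. The answers contain no logarithmic factors and differ between odd and even orders. When $k\ge4$, $\alpha>1$ and $k\Lambda<d$, our lower bound holds, but we have not shown that it is attained. Our estimators use the uniform input distribution and the smoothness parameters. We do not address adaptation to either.

## A Proofs

### A.1 Proof of Theorem 2.1

Fix an integer $M\ge\max(k,3)$ with $2M\alpha>d$. Distances between inputs are measured in the maximum norm.

For a bounded random vector $W$, let $K_W(\lambda)=\log\mathbb Ee^{\langle\lambda,W\rangle}$. We write $\equiv$ for equality of Taylor series through degree $M$. For a power series $R$, let $\|R\|$ be the sum of the absolute values of its coefficients. The squared Hellinger distance $\mathrm{Hel}^2=\int(\sqrt p-\sqrt q)^2$ is at most $2$ and is subadditive over product measures.

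#### A.1.1 Two lemmas on cumulants

**Lemma A.1.** *Let $m\le4$, and let $K_*$ be the cumulant generating function of the uniform law on $[-1,1]^m$. There is $c_0\in(0,1)$ with the following property. If $R$ is a polynomial of degree at most $M$, with $R(0)=0$ and all coefficients in $[-c_0,c_0]$, then some law on $[-1,1]^m$ has $K\equiv K_*+R$. Its density is continuous in $R$ and differs from the uniform density by $O(\|R\|)$.*

*Proof.* Moments are polynomials in cumulants. The required moments through degree $M$ therefore differ from the uniform ones by $O(\|R\|)$. The Gram matrix of the monomials is invertible, so a unique polynomial of degree at most $M$ has these moments on $[-1,1]^m$. It is within $O(\|R\|)$ of $2^{-m}$, and so it is a probability density when $c_0$ is small. ∎

**Lemma A.2.** *Let $W^0,W^1$ have mean zero and take values in $[-\delta,\delta]^m$, where $\delta\le1$. Suppose $K_{W^1}-K_{W^0}\equiv R$ for a polynomial $R$. If $Z$ is an independent standard Gaussian vector, then*
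$$\mathrm{Hel}^2(W^0+Z,W^1+Z)\le C_M\,e^{3m}\big(\|R\|^2+\delta^{2M}\big).$$

*Proof.* We may assume $\|R\|\le1$. Let $p^0,p^1$ be the two densities, and let $p_Z$ be the density of $Z$. Jensen's inequality gives
$$p^0(z)/p_Z(z)=\mathbb E\exp\big(\langle z,W^0\rangle-\|W^0\|_2^2/2\big)\ge e^{-m/2}.$$
Let $D_\nu$ be the difference between the moments of $W^1$ and $W^0$ with multi-index $\nu$. The identity $\int p_Z(z-u)p_Z(z-v)/p_Z(z)\,dz=e^{\langle u,v\rangle}$ gives
$$\mathrm{Hel}^2\le e^{m/2}\int\frac{(p^1-p^0)^2}{p_Z}=e^{m/2}\sum_\nu\frac{D_\nu^2}{\nu!}.$$
The terms with $|\nu|>M$ sum to at most $4\delta^{2M}e^m$. For $|\nu|\le M$, the numbers $D_\nu/\nu!$ are coefficients of $e^{K_{W^0}}(e^R-1)$. This series has norm at most $2e^m\|R\|$. The terms with $|\nu|\le M$ therefore sum to at most $4M!\,e^{2m}\|R\|^2$. ∎

#### A.1.2 A block with two scales

For $\beta<\infty$, fix a nonzero smooth function $0\le w_0\le1$ supported in $[1/4,3/4]^d$. Let $w_I$ be its rescaling to the $b$-cell $I$. For $\beta=\infty$ there is one cell, and we set $w_I=1$. In this step and the next, fix $I$ and write $w=w_I$.

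Choose smooth functions $\phi,\chi,\psi:\mathbb R^d\to[0,1]$ as follows:

- $\phi$ and $\chi$ are supported in $(-1,1)^d$, with $\sum_{u\in\mathbb Z^d}\phi(\cdot-u)=1$ and $\sum_{v\in\mathbb Z^d}\chi(\cdot-v)^2=1$;
- $\psi$ is supported in $(-3,3)^d$ and equals $1$ on $[-2,2]^d$.

Given scales $h'\le H\le\ell$, put
$$\phi_u(y)=\phi(y/H-u),\qquad\psi_u(y)=\psi(y/H-u),\qquad\chi_v(y)=\chi(y/h'-v).$$
The kernel $S_{h'}(y,y')=\sum_v\chi_v(y)\chi_v(y')$ takes values in $[0,1]$. It equals $1$ when $y=y'$, and it vanishes when $|y-y'|\ge2h'$.

For inputs $y_1,\dots,y_m\in I$ and each $u$, define four polynomials in $\lambda\in\mathbb R^m$:
$$\begin{aligned}
p_1&=\sum_i\lambda_i\psi_u(y_i),& p_2&=\sum_{i,i'}\lambda_i\lambda_{i'}\psi_u(y_i)\psi_u(y_{i'})S_{h'}(y_i,y_{i'}),\\
q_1&=\sum_i\lambda_i(w\phi_u)(y_i),& q_2&=\sum_{i,i'}\lambda_i\lambda_{i'}(w\phi_u)(y_i)\psi_u(y_{i'})S_{h'}(y_i,y_{i'}).
\end{aligned}$$
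Let $A(p_1,p_2)+B(p_1,p_2)z$ be the remainder of $z^{k-1}$ modulo $z^2-p_1z+(p_1^2-p_2)/2$. If $p_1=z_1+z_2$ and $p_2=z_1^2+z_2^2$, then $z_1,z_2$ are the roots of this quadratic. In that case
$$Az_i+Bz_i^2=z_i^k\qquad(i=1,2).\tag{7}$$
Define
$$\Gamma(h',H)=\sum_u\big[A(p_1,p_2)q_1+B(p_1,p_2)q_2\big].$$
Give $p_1,q_1$ weight $1$ and $p_2,q_2$ weight $2$. Every monomial of $Aq_1+Bq_2$ then has weight $k$. At most $2^dm$ values of $u$ contribute, so
$$\|\Gamma(h',H)\|\lesssim m^{k+1}.\tag{8}$$

For a random function $F$, write $K_F$ for the cumulant generating function of $(F(y_1),\dots,F(y_m))$.

**Lemma A.3.** *There is $c_1>0$ such that the following holds. Let $0<\rho\le1$ and*
$$|\tau|\le c_1\rho^k(h')^{k_*\alpha}H^{(k-k_*)\alpha}.$$
*Then there are random functions $F^0,F^1$ with mean zero such that, for every finite list of inputs in $I$,*
$$K_{F^1}-K_{F^0}\equiv\tau\,\Gamma(h',H).$$
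*Every realization has supremum $O(\rho H^\alpha)$ and $\alpha$-Hölder norm $O(\rho)$. Each function is a sum of independent terms, each supported in an open cube of side $6H$. If $\beta<\infty$, these cubes lie in $I$.*

*Proof.* Put $a_1=\rho H^\alpha$ and $a_2=\rho(h')^\alpha$. The following is done independently for each $u$ such that $w\phi_u$ is not identically zero on $I$.

Draw a vector $(\xi_1,\xi_2,\theta_1,\theta_2)\in[-1,1]^4$ from a law specified below. Given this vector, use Lemma A.1 to draw independent pairs $(\zeta_{v1},\zeta_{v2})$ with
$$K(s,t)\equiv K_*(s,t)+c_0\theta_1s^2+c_0\theta_2st .$$
The $u$-th term of the random function is
$$a_1(\xi_1\psi_u+\xi_2w\phi_u)+a_2\sum_v\chi_v\,(\zeta_{v1}\psi_u+\zeta_{v2}w\phi_u).$$
Condition on $(\xi,\theta)$ and then average. Through degree $M$, the cumulant generating function of this term at the inputs equals
$$T_u(\lambda)+K_{\xi,\theta}\big(a_1p_1,\ a_1q_1,\ c_0a_2^2p_2,\ c_0a_2^2q_2\big).$$
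Here $T_u$ is the sum over $v$ of the contributions of $K_*$. It does not depend on the law of $(\xi,\theta)$.

For $F^0$, let $(\xi,\theta)$ be uniform. For $F^1$, let $K_{\xi,\theta}\equiv K_*+R$, where $R$ is defined by the formal identity
$$R(a_1p_1,a_1q_1,c_0a_2^2p_2,c_0a_2^2q_2)=\tau(Aq_1+Bq_2).$$
A monomial with $j$ factors of weight two has coefficient $O(|\tau|a_1^{-(k-2j)}a_2^{-2j})$ in $R$. Since $2j\le k_*$ and $a_2\le a_1$, this is $O(c_1)$. Lemma A.1 therefore applies when $c_1$ is small.

Summing over $u$ gives the stated difference. Neither cumulant generating function has a term linear in $\lambda$, so both functions have mean zero.

The bumps have bounded overlap. For $j\le\lceil\alpha\rceil$, the derivatives of order $j$ of the coarse and fine parts are thus $O(\rho H^{\alpha-j})$ and $O(\rho(h')^{\alpha-j})$. These estimates give both norm bounds. Finally, each supporting cube is within $4H\le b/4$ of the support of $w$. ∎

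#### A.1.3 The chain of scales

Set $H_0=\ell$ for odd $k$, and $H_0=2h$ for even $k$. Put
$$h_j=4^jh,\qquad H_j=8^{-j}H_0 .$$
Let $J\ge0$ be the largest integer with $H_J\ge2h_J$. Then $H_J<64h_J$, and $J=0$ for even $k$. Define
$$\Delta=\Gamma(h_J,H_J)+\sum_{j=0}^{J-1}\big[\Gamma(h_j,H_j)-\Gamma(h_{j+1},H_j)\big].\tag{9}$$
A *close pair* consists of two inputs at distance less than $2h$. A *$j$-triple* consists of three inputs with pairwise distances less than $6H_j$, two of which are at distance less than $384h_j$.

**Lemma A.4.** *We have*
$$\Delta-\sum_iw(y_i)\lambda_i^k=\sum_{j=0}^JE_j,\qquad\|E_j\|\lesssim m^{k+1}.$$
*For $j<J$, $E_j=0$ unless there is a $j$-triple. Also, $E_J=0$ unless there is a $J$-triple or a close pair.*

*Proof.* For $j<J$, put $D_j(H)=\Gamma(h_j,H)-\Gamma(h_{j+1},H)$ and $E_j=D_j(H_j)-D_j(H_J)$. Put
$$E_J=\Gamma(h,H_J)-\sum_iw(y_i)\lambda_i^k .$$
The decomposition follows by telescoping, and the norm bound follows from (8).

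Suppose first that there is no $J$-triple and no close pair. At scale $H_J$, each $\psi_u$ is nonzero at no more than two inputs. Moreover, $S_h(y_i,y_{i'})=0$ for $i\ne i'$. Set $z_i=\lambda_i\psi_u(y_i)$. Since $\phi_u\psi_u=\phi_u$, for $a=1,2$ we have
$$p_a=\sum_iz_i^a,\qquad q_a=\sum_i(w\phi_u)(y_i)z_i^a .$$
By (7), the $u$-th term of $\Gamma(h,H_J)$ is $\sum_i(w\phi_u)(y_i)\lambda_i^k$. Summing over $u$ gives $E_J=0$.

Now let $j<J$, suppose that there is no $j$-triple, and let $H\in\{H_j,H_J\}$. Call two inputs *near* if their distance is less than $2h_{j+1}$. Note that $2h_{j+1}\le H$.

The kernels $S_{h_j}$ and $S_{h_{j+1}}$ agree on the diagonal and on all pairs that are not near. The $u$-th term of $D_j(H)$ therefore vanishes unless $\psi_u$ is nonzero on a near pair $y_i,y_{i'}$. In that case $\psi_u$ vanishes at every other input, because there is no $j$-triple.

If $\phi_u$ vanishes at both points of this pair, the term is zero. Otherwise $\psi_u=1$ at both points. Then $p_1,p_2$ do not depend on $u$ or $H$, while $q_1,q_2$ are linear in $\phi_u(y_i),\phi_u(y_{i'})$. In either case the term equals
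$$\phi_u(y_i)\,T_{ii'}+\phi_u(y_{i'})\,T_{i'i},$$
for polynomials $T_{ii'},T_{i'i}$ that do not depend on $u$ or $H$.

Conversely, if $\phi_u$ is nonzero at one point of a near pair, then $\psi_u=1$ on that pair. So every such $u$ contributes the displayed expression. Since $\sum_u\phi_u=1$,
$$D_j(H)=\sum_{\{i,i'\}\text{ near}}(T_{ii'}+T_{i'i}).$$
The right side does not depend on $H$, so $E_j=0$. ∎

#### A.1.4 The priors

Assume the rough regime. Put $\tau=cr$, where $c\le1/6$ is a small constant.

Apply Lemma A.3 independently to each signed term of $\tau\Delta$. Use $\rho_j=2^{-j\alpha/k}$ for the terms with coarse scale $H_j$. For even $k$, the hypothesis of the lemma follows from (4). For odd $k$, we have $4^{k-1}/8\ge2$, and so
$$\rho_j^k\,h_j^{(k-1)\alpha}H_j^\alpha\ge h^{(k-1)\alpha}\ell^\alpha\asymp r .$$
The same bound holds with $h_{j+1}$ in place of $h_j$. The hypothesis therefore holds for small $c$, uniformly in $j$.

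Adding the resulting functions gives random functions $\mu_I^0,\mu_I^1$ with
$$K_{\mu_I^1}-K_{\mu_I^0}\equiv\tau\Delta .$$

For each vector of bits $\sigma=(\sigma_I)$, draw $\mu=\sum_I\mu_I^{\sigma_I}$ with independent summands. The derivative bounds in Lemma A.3 persist under summation over the disjoint cells. Since $\sum_j\rho_j\lesssim1$, every realization satisfies $\|\mu\|_\alpha\lesssim1$ and $|\mu|\lesssim\ell^\alpha$.

Let $\delta_0=(\tau/c_0)^{1/k}$, so that $\delta_0\lesssim\ell^\alpha$. Independently of $\mu$, give each observation the noise $\varepsilon=Z+\delta_0\eta$. Here $Z$ is an independent standard Gaussian variable. Given $y\in I$, the variable $\eta\in[-1,1]$ has
$$K_\eta(s)\equiv K_*(s)-c_0\sigma_Iw_I(y)s^k .$$
The conditional cumulants of orders $2,\dots,M$ are then constant and independent of $\sigma$, except for
$$\kappa_k=\text{const}-k!\,\tau\sum_I\sigma_Iw_I .\tag{10}$$
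When $\beta<\infty$ we have $\tau\lesssim b^\beta$. Hence all these distributions belong to $\mathcal P_k$. When $\beta=\infty$, the noise is independent of $y$.

Let $P_\sigma$ be the law of the data after averaging over $\mu$. We use Assouad's lemma [10, Section 2.7] in the following form. Suppose that $\mathrm{Hel}(P_\sigma,P_{\sigma'})\le1/2$ whenever $\sigma$ and $\sigma'$ differ in one bit. Then every estimator of (10) has integrated squared risk, averaged over $\sigma$, at least a constant times $\tau^2\sum_I\int w_I^2\asymp\tau^2$. It remains to verify the Hellinger bound.

#### A.1.5 The Hellinger bound

Let $\sigma,\sigma'$ differ only at $I$, and condition on all inputs. The responses outside $I$ have the same law under both hypotheses and are independent of those inside $I$.

Join two inputs in $I$ by an edge if their distance is less than $6\ell$. Each independent summand of the mean touches at most one component of this graph. The responses in different components are therefore independent under both hypotheses.

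On a component of size $m$, apply Lemma A.2 to $W_i=\mu(y_i)+\delta_0\eta_i$. Here $\delta\asymp\ell^\alpha$, and Lemma A.4 gives $R=\tau\sum_jE_j$.

Let $\mathbf 1_{\rm pair}$ and $\mathbf 1_j$ indicate that the component contains a close pair or a $j$-triple. Considering the largest $j$ with $\mathbf 1_j=1$ shows that $(\sum_j\mathbf 1_j)^2\le\sum_j(j+1)^2\mathbf 1_j$. The component thus contributes at most
$$Ce^{3m}\Big[\tau^2m^{2k+2}\Big(\mathbf 1_{\rm pair}+\sum_{j=0}^J(j+1)^2\mathbf 1_j\Big)+\ell^{2M\alpha}\Big].\tag{11}$$

A component containing a $j$-triple has a spanning tree with two distinct marked edges, of lengths less than $384h_j$ and $6H_j$. There are at most $m^{m-2}m^2$ such marked trees on $m$ labelled vertices. The expected number of these components of size $m$ is therefore at most
$$\binom nm m^m\,b^d(768h_j)^d(12H_j)^d(12\ell)^{d(m-3)}\lesssim e^{-4m}\,2^{-jd}\,n^2b^dh^d .$$
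Here we used $\binom nm m^m\le(en)^m$, condition (3), and $h_jH_j\le2^{-j}h\ell$.

With one marked edge, the same count gives $O(e^{-4m}n^2b^dh^d)$ components of size $m$ containing a close pair. With no marked edge, it gives $O(e^{-4m}n)$ components of size $m$ in total.

Sum (11) over the components and average over the inputs. The series in $m$ and $j$ converge, so
$$\mathrm{Hel}^2(P_\sigma,P_{\sigma'})\lesssim\tau^2n^2b^dh^d+n\ell^{2M\alpha}\lesssim c^2+n^{1-2M\alpha/d}.$$
For small $c$ and large $n$, the left side is at most $1/4$. This proves the theorem in the rough regime.

Outside the rough regime, $nb^dr^2\asymp1$. Take $\mu=0$ and $\varepsilon=Z+\eta$, where
$$K_\eta(s)\equiv K_*(s)-\tau\sigma_Iw_I(y)s^k,\qquad\tau=cr .$$
Then (10) holds again. The density bound in Lemma A.1 gives $\mathrm{Hel}^2(P_\sigma,P_{\sigma'})\lesssim nb^d\tau^2\lesssim c^2$, and Assouad's lemma completes the proof. ∎

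### A.2 Proof of Theorem 2.2 for $k\le3$

We bound the mean squared error at an arbitrary point $y_0$, uniformly in $y_0$.

Fix an integer $D\ge\alpha$, with $D\ge\beta$ if $\beta$ is finite. Let $P_b,P_\ell,P_h$ be the $L^2$ projections onto piecewise polynomials on the three grids, of degrees $D,2D,5D$ respectively. The kernel $\Pi_a(y,y')$ of $P_a$ is $O(a^{-d})$, and it vanishes unless $y,y'$ share an $a$-cell. Taylor's theorem gives $|e_a|\lesssim a^\alpha$ for $e_a=\mu-P_a\mu$.

Split the data into four blocks of size $N=\lfloor n/4\rfloor$. With $(a_1,a_2,a_3)=(\ell,\ell,h)$, define
$$f_j(y)=\frac1N\sum_{i\in\text{block }j}\Pi_{a_j}(y,y_i)x_i .$$
Then $\mathbb Ef_j=P_{a_j}\mu$ and $\mathbb Ef_j(y)^2\lesssim1+(na_j^d)^{-1}$.

Put $\omega=\Pi_b(y_0,\cdot)$, so that $\int|\omega|\lesssim1$ and $\int\omega^2\lesssim b^{-d}$. With $g$ as in (5), the estimator is
$$\hat\kappa_3(y_0)=\frac1N\sum_{i\in\text{block }4}\omega(y_i)g(x_i,y_i).$$

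**Bias.** By independence of the blocks,
$$\mathbb E\hat\kappa_3(y_0)=\int\omega\,\big[\kappa_3+\kappa_2(2e_\ell+e_h)+e_\ell^2e_h\big].$$
The first term is $\kappa_3(y_0)+O(r)$.

For the second term, let $a\in\{\ell,h\}$. On each $a$-cell, $\kappa_2$ is within $O(r)$ of a polynomial of degree at most $D$. The product of that polynomial with $\omega$ is orthogonal to $e_a$ on the cell. So the second term is $O(r)$.

For the third term, on each $h$-cell write $e_\ell=\pi+O(h^\alpha)$, where $\pi$ is a Taylor polynomial of $\mu$ minus $P_\ell\mu$. Then $\pi$ has degree at most $2D$, and $|\pi|\lesssim\ell^\alpha$. Thus $e_\ell^2=\pi^2+O(\ell^\alpha h^\alpha)$. The polynomial $\omega\pi^2$ has degree at most $5D$ and is orthogonal to $e_h$ on the cell. The third term is therefore $O(\ell^\alpha h^{2\alpha})$, which is $O(r)$ by (4).

**Variance.** By the Efron–Stein inequality, it suffices to bound the expected conditional variance in each block, given the other three.

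Independence and the moment assumption give $\mathbb E[g^2\mid y]\lesssim(nh^d)^{-1}$. Block 4 thus contributes $O((n^2b^dh^d)^{-1})$.

For $j\le3$, let $Q_j(y)=\mathbb E[\prod_{i\ne j}(x-f_i(y))\mid y,(f_i)_{i\ne j}]$. As a function of block $j$, the estimator is a constant minus
$$\frac1N\sum_{i\in\text{block }j}x_i\,\hat Q_j(y_i),\qquad 
\hat Q_j(y)=\frac1N\sum_{l\in\text{block }4}\Pi_{a_j}(y,y_l)\,\omega(y_l)\prod_{i\ne j}(x_l-f_i(y_l)).$$
Its expected conditional variance is $O(N^{-1}\mathbb E\int\hat Q_j^2)$. Given the fitted means, $\hat Q_j$ has expectation $P_{a_j}(\omega Q_j)$. Since $P_{a_j}$ is an $L^2$ contraction and $\int\Pi_{a_j}(y,y')^2dy\lesssim a_j^{-d}$,
$$\mathbb E\int\hat Q_j^2\lesssim\Big(1+\frac1{na_j^d}\Big)\,b^{-d}\prod_{i\ne j}\Big(1+\frac1{na_i^d}\Big)\lesssim\frac1{nb^dh^d}.$$
The total variance is thus $O((n^2b^dh^d)^{-1})=O(r^2)$.

For $k=2$, use the label $(x-f_1(y))(x-f_3(y))$. Its conditional mean is $\kappa_2+e_\ell e_h$. The same orthogonality argument gives $|\int\omega e_\ell e_h|\lesssim h^{2\alpha}\lesssim r$, and the variance bound is unchanged. ∎

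### A.3 Proof of Theorem 2.2 in the remaining cases

Suppose first that $\alpha\le1$. Fix a $b$-cell $I$, and take $D$ as in A.2. Let $\Psi(y)$ be the vector of monomials of degree at most $D$, in coordinates that rescale $I$ to the unit cube. For each $2\le j\le k$, there is a polynomial $\pi_j=\theta_j^\top\Psi$ with $|\theta_j|\lesssim1$ and $\sup_I|\kappa_j-\pi_j|\lesssim r$.

**The estimator.** Stage $j$ uses its own $\lfloor n/k\rfloor$ observations. Call an $\ell$-cell in $I$ *selected* if it contains exactly three of these observations, and the first two in index order share an $h$-cell. Denote their inputs by $y,y',y''$. The expected number of selected cells is
$$N_0\asymp(b/\ell)^d(h/\ell)^d\asymp r^{-2}.$$
In each selected cell, form the label (6). Put $\Phi=\Psi(y)+\Psi(y')$ for even $j$, and $\Phi=\Psi(y)$ for odd $j$. Define
$$\Sigma=\mathbb E\sum_{\rm selected}\Phi\Phi^\top,\qquad\tilde\theta_j=\Sigma^{-1}\sum_{\rm selected}\Phi g .$$
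In a selected cell, $y$ and $y'$ are independent and uniform in a uniformly chosen $h$-cell. Hence $\mathbb E[\pi(y)\pi(y')]\ge0$ for every polynomial $\pi$. It follows that $v^\top\Sigma v\ge N_0b^{-d}\int_I(v^\top\Psi)^2\gtrsim N_0|v|^2$ for every vector $v$.

Let $\hat\theta_j$ be the projection of $\tilde\theta_j$ onto a fixed ball containing all possible $\theta_j$. Set $\hat\kappa_j=\hat\theta_j^\top\Psi$ on $I$.

**Variance.** Condition on the earlier stages. Their estimates are bounded, so the labels have bounded second moments given the inputs.

Deleting one observation changes only the summand of its own $\ell$-cell. The observation lies in $I$ with probability $b^d$. Given this, its cell is selected, before or after the deletion, with probability $O((h/\ell)^d)$. By the Efron–Stein inequality, each coordinate of $\sum\Phi g$ has variance $O(nb^d(h/\ell)^d)=O(N_0)$. Thus $\tilde\theta_j$ has conditional variance $O(r^2)$.

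**Induction.** Put $t_a=h^{a\alpha}$ for even $a$, and $t_a=h^{(a-1)\alpha}\ell^\alpha$ for odd $a$. We claim that after stage $j$ there is a random variable $\Xi\in[r,1]$, determined by the stages so far, with
$$\mathbb E\,\Xi^2\lesssim r^2,\qquad|\hat\theta_a-\theta_a|\lesssim t_a+\Xi\quad(2\le a\le j).\tag{12}$$
Before stage 2, take $\Xi=r$. Assume (12) through stage $j-1$.

Write $e_1=\mu$, $e_a=\kappa_a-\hat\kappa_a$ for $1<a<j$, and $e_j=\kappa_j$. Through degree $j$ in $t$, the conditional mean of $G(t;x,y)$, taken coefficient by coefficient, equals $\exp(\sum_{a=1}^je_a(y)t^a/a!)$. Define
$$U_a=e_a(y)+(-1)^ae_a(y'),\qquad V_0=\mu(y)-\mu(y''),\qquad V_a=e_{a+1}(y)\quad(a\ge1).$$
The conditional mean of the label is obtained by applying the derivatives in (6) to
$$\exp\Big(\sum_{a=1}^{j}U_a\frac{t^a}{a!}+s\sum_{a=0}^{j-1}V_a\frac{t^a}{a!}\Big).\tag{13}$$
We have
$$|U_a|\lesssim h^{a\alpha}+\Xi\quad(1\le a<j),\qquad|V_a|\lesssim h^{a\alpha}\ell^\alpha+\Xi\quad(0\le a<j-1).\tag{14}$$
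For $U_1$ and $V_0$, this is the Hölder condition on $\mu$. For the other $V_a$, and for $U_a$ with $a$ even, it follows directly from (12).

For odd $a\ge3$, the polynomial $\hat\kappa_a-\pi_a$ has Lipschitz constant $O((t_a+\Xi)/b)$ on $I$. Therefore $|U_a|\lesssim(h/b)t_a+\Xi$. Since $\alpha\le1$, we have $h/b\le(h/\ell)^\alpha$, which proves (14).

Now expand (13). For even $j$, the mean of the label is $U_j$ plus a fixed linear combination of products of at least two $U_a$, with indices summing to $j$. For odd $j$, it is $V_{j-1}$ plus a fixed linear combination of products of one $V_a$ and at least one $U_a$, with indices summing to $j-1$.

All factors are bounded. By (14), in both cases the mean of the label is
$$\Phi^\top\theta_j+O(t_j+\Xi).$$
Hence $\tilde\theta_j$ has conditional bias $O(t_j+\Xi)$. Add to $\Xi$ the norm of the conditionally centred part of $\tilde\theta_j$, and truncate the sum at $1$. The projection does not increase the error and keeps it bounded, so (12) holds at stage $j$.

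By (4), $t_k\lesssim r$. Thus $\mathbb E\sup_I|\hat\kappa_k-\kappa_k|^2\lesssim r^2$ for every $I$, which proves the upper bound for $\alpha\le1$.

Finally, suppose $\alpha>1$ and $k\Lambda\ge d$. The mean is then Lipschitz, so the estimator for $\alpha=1$ applies. Its error is $O(n^{-1/\Lambda})=O(r_k)$. ∎

### A.4 Proof of Corollary 3.1

For the upper bound, use the estimators of A.2 and put $\tilde\kappa_2=\max(\hat\kappa_2,1/2)$. Since $|\kappa_3|\lesssim\gamma$,
$$\big|\hat\kappa_3/\tilde\kappa_2^{3/2}-\operatorname{Skew}\big|\lesssim|\hat\kappa_3-\kappa_3|+\gamma|\hat\kappa_2-\kappa_2| .$$
This gives error $O(r_3+\gamma r_2)$.

For the lower bound, first take the distributions of A.1 with $k=3$. They share a known constant variance in $[1,2]$ and satisfy $|\kappa_3|\le6\tau\le\gamma$. They therefore belong to the subclass, and the error is at least a constant times $r_3$.

Next take the distributions of A.1 with $k=2$. They have $\kappa_2\in[1,2]$, and $\kappa_3=0$ because $M\ge3$. Add to each response an independent variable with mean zero supported on the two roots of $t^2=\gamma t+1$. This variable is bounded by $2$, has variance $1$, and has third moment $\gamma$.

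The new distributions belong to the subclass and have skewness $\gamma(1+\kappa_2)^{-3/2}$. On $[1,2]$, this function of $\kappa_2$ has an inverse with Lipschitz constant $O(1/\gamma)$. After clipping to its range, a skewness estimator with error $\epsilon$ thus gives an estimator of $\kappa_2$ for the original distributions with error $O(\epsilon/\gamma)$. The bound of A.1 also applies to such randomized estimators, so $\epsilon\gtrsim\gamma r_2$. Combining the two lower bounds completes the proof. ∎
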